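\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6in,9in}]{geometry}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cont}{\mathbb{C}}
\newcommand{\interv}{\mathbb{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\rH}{\mathrm{H}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Smooth Fit for Investment with Costly Expert Opinions\\
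Can Fail with Three Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the regularity of the value function in the Merton problem with a
hidden Markov drift and costly expert opinions, introduced by Knochenhauer,
Merkel and Zhang. We consider positive wealth, interior beliefs and times
before the horizon. If there are two regimes and the logarithm of the fee is
Lipschitz in time, uniformly in the quality, then smooth fit holds and the
second derivatives in the state are locally bounded. Our main result is that
this breaks down with three regimes. We construct a market with an irreducible
chain, Gaussian opinions and a time-independent analytic fee in which, for a set
of times of positive measure, the value function has a kink on the boundary of
the purchase region. Its second derivatives are not locally square integrable.
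For any number of regimes, differentiability in the directions of the noise
survives if the log-fee has modulus of continuity $o(\sqrt h)$ in time. A second
example with three regimes shows that $O(\sqrt h)$ is not enough.
\end{abstract}

\section{Introduction}

Portfolio problems with an unobservable drift are usually solved by adding the
filter to the state; see \cite{RB} for a Markov-modulated drift and \cite{FGW}
for a model with exogenous expert opinions. In these models, power utility
allows wealth to be factored out. This is no longer possible in the model of
Knochenhauer, Merkel and Zhang \cite{KMZ}, in which the agent chooses the time
and quality of each opinion and pays a fee for it. The result is a mixed regular
and impulse control problem in which wealth and all conditional regime
probabilities are driven by a single Brownian motion.

It is shown in \cite{KMZ} that the associated quasi-variational inequalities
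(HJBQVI) have a unique continuous viscosity solution. This solution is identified
with the value function under an assumption on the optimal feedback. Because of
the degeneracy, the authors do not expect a classical solution, but they give no
example. In the present article we ask how far continuity can be improved. In
particular, we ask whether smooth fit holds, that is, whether the gradient of the
value function is continuous across the boundary of the purchase region.

For impulse control of uniformly elliptic diffusions, smooth fit is a
consequence of $W^{2,p}$ estimates; see \cite{GW,DGW} and, for a finite horizon,
\cite{CG}. For degenerate diffusions there is a classical method which combines
semiconvexity with the supersolution property to control second derivatives in
the directions of the noise; see Krylov \cite{Krylov}. The work closest to ours is
that of Federico, Ferrari and Rosestolato \cite{FFR}. They show that semiconvex
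supersolutions of stationary HJB equations are differentiable in these
directions, and they deduce a directional smooth fit principle for stopping and
impulse control. For optimal stopping, full differentiability is obtained in
\cite{DP} from probabilistic regularity of the boundary and in \cite{BF} from
smoothing properties of the semigroup. These results do not decide our question,
since the obstacle depends on the unknown value function and the noise need not
span the state space.

The answer depends on the number $N$ of regimes. After recalling the model in
Section~\ref{sec:model}, we show in Section~\ref{sec:regularity} that the value
function is always locally Lipschitz and semiconvex in the state at positive
wealth. It is differentiable along the noise if the log-fee has modulus
$o(\sqrt h)$ in time, uniformly in the quality. For $N=2$ these directions span
the state space at interior beliefs, and a log-fee which is Lipschitz in time
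gives $W^{1,2,\infty}_{\rm loc}$ regularity. The method of this section is that of
\cite{Krylov,FFR}. What has to be added is a control of the solvency constraint,
at which marginal utility is infinite.

The main contribution is the example of Sections~\ref{sec:market}
and~\ref{sec:failure}. It has three regimes, an irreducible chain, Gaussian noise
and a time-independent analytic fee, and its value function is neither $C^1$ nor
in $W^{1,2,2}_{\rm loc}$ (Theorem~\ref{th:main}). Thus the directional smooth fit
principle cannot be upgraded to full smooth fit in this model, and three is the
smallest number of regimes for which such an example exists. A variant shows that
the condition $o(\sqrt h)$ cannot be relaxed to $O(\sqrt h)$
(Theorem~\ref{th:rough}).

The example is not solved explicitly. Its fee has two tiers, and we use a
function of the belief which is unaffected by price noise and increases along the
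filter. At a point where this function is maximal over a piece of the low-tier
purchase region, the agent is willing to buy the low tier. Just beyond that
point, she is unlikely to do so at her first purchase. We show that one
directional derivative of the value function measures this probability up to a
small error, so the derivative jumps. The kinks found in this way lie on the free
boundary. We do not decide whether there can also be kinks inside the
continuation region.

\section{Formulation of the Problem}\label{sec:model}

We recall the model of \cite{KMZ}. The regime $Y$ is a Markov chain on the unit
vectors $e_1,\dots,e_N$ of $\R^N$ with generator $Q$. The risky asset satisfies
$\rd S_s=S_s[\mu^\intercal Y_s\rd s+\sigma\rd B_s]$, where $B$ is a Brownian
motion independent of $Y$. We exclude the trivial case in which all entries of
$\mu$ agree. Starting at time $t$, the agent observes
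$R_s:=\int_t^s\rd S/(\sigma S)$. At times $\tau_1\leq\tau_2\leq\dots$ she buys
opinions
\[
  Z_k=q_k\mu^\intercal Y_{\tau_k}+(1-q_k)\cN_k,\qquad q_k\in[0,1),
\]
where the $\cN_k$ are i.i.d.\ with a continuous density and independent of
$(Y,B)$. The fee $K(t,q)\geq K_{\min}>0$ is continuous, strictly increasing in
$q$, and tends to infinity as $q\uparrow1$, uniformly in $t$. The fraction $\pi$
of wealth in the risky asset takes values in
$\Pi=[\underline\pi,\overline\pi]\ni0$, where $\underline\pi<\overline\pi$.

We regard a strategy $u=(\pi,\tau,q)$ as a non-anticipative Borel function of the
observations, so that the same strategy can be used for every prior. In
particular, $(\tau_1,q_1)$ is a function of $R$. Starting from $w$, wealth is
$W_s=\cE_s(w-D_s)$, where
\[
  \cE_s:=\exp\Bigl(\sigma\int_t^s\pi\,\rd R-\frac{\sigma^2}{2}\int_t^s\pi^2\rd s'\Bigr),
  \qquad D_s:=\sum_{\tau_k\leq s}\frac{K(\tau_k,q_k)}{\cE_{\tau_k}}.
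\]
The strategy is admissible if $D_T\leq w$. Fix $\alpha\in(0,1)$ and let
$U(w):=(w^+)^{1-\alpha}/(1-\alpha)$. Write $\Delta$ for the probability simplex.
For $x=(w,p)\in[0,\infty)\times\Delta$ and $Y_t\sim p$, set
\[
  J(u;t,x):=\E[U(W_T)],\qquad V(t,x):=\sup_uJ(u;t,x).
\]
It makes no difference whether the supremum is restricted to admissible
strategies, since cancelling all purchases from the first unaffordable one
onwards does not lower $J$. The function $J(u;t,\cdot)$ is continuous, and it is
affine in $p$. Hence $V$ is convex in $p$. Since $\Pi$ is bounded, all moments of
$\sup_s\cE_s$ and $\sup_s\cE_s^{-1}$ are bounded uniformly in $u$ and $p$, and
\begin{equation}\label{eq:growth}
  U(w)\leq V(t,w,p)\leq e^{C_0(T-t)}U(w),\qquad
  C_0:=\max_{\pi\in\Pi,\,n\leq N}|\pi\mu_n|.
\end{equation}

We write $X^\pi_s=(W_s,p(s))$ for the pair of wealth and filter in the absence of
purchases. It is driven by the innovations Brownian motion $I$, with drift
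$(\pi w\mu^\intercal p,Q^\intercal p)$ and diffusion vector
\[
  \Sigma(x,\pi)=\bigl(\pi\sigma w,\sigma^p(p)\bigr),\qquad
  \sigma^p(p)=\sigma^{-1}\bigl(\diag[\mu]-\mu^\intercal p\bigr)p.
\]
For $K(t,q)\leq w$, let $\cM^qV(t,x)$ be the expectation of $V(t,w-K(t,q),p')$,
where $p'$ is the posterior after an opinion of quality $q$. Let
$\cM V:=\sup_q\cM^qV$. The purchase region is $\interv:=\{V=\cM V\}$, and the
continuation region $\cont$ is its complement.

Finally, let $\Delta^\circ$ be the relative interior of $\Delta$ and
$\cO:=(0,\infty)\times\Delta^\circ$. Derivatives in $p$ are taken within
$\Delta$. At $x\in\cO$, the directions of the noise form the plane
\[
  E(x):=\operatorname{span}\{\Sigma(x,\underline\pi),\Sigma(x,\overline\pi)\}
  =\operatorname{span}\{(1,0),(0,\sigma^p(p))\}.
\]
The regularity of the fee in time is measured by the subadditive function
\[
  \omega(h):=h+\sup\bigl\{|\log K(s,q)-\log K(s',q)|:|s-s'|\leq h,\ q\in[0,1)\bigr\}.
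\]

\section{Regularity of the Value Function}\label{sec:regularity}

\subsection{Semiconvexity and Dynamic Programming}

An admissible strategy can bring wealth arbitrarily close to zero, so its payoff
need not have bounded derivatives in $w$. The lower bound on the fee allows us to
discard such strategies.

\begin{lemma}\label{lem:semiconvex}
Let $0<w_0<w_1$. There is $C>0$, depending on the fee only through $K_{\min}$,
such that for all $t\in[0,T]$ and $x\in[w_0,w_1]\times\Delta$ there is
$g=(g_w,g_p)$ with $|g|\leq C$, $g_w\geq1/C$ and
\begin{equation}\label{eq:support}
  V(t,x')\geq V(t,x)+g\cdot(x'-x)-C|x'-x|^2,\qquad x'\in[0,\infty)\times\Delta.
\end{equation}
In particular, $V(t,\cdot)$ is Lipschitz and semiconvex on
$[w_0,w_1]\times\Delta$, uniformly in $t$.
\end{lemma}

\begin{proof}
Define $\underline w>0$ by $e^{C_0T}U(\underline w)=U(K_{\min})$. Call a strategy
\emph{prudent} if every purchase leaves wealth at least $\underline w$. Any
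admissible strategy can be made prudent by omitting the first offending purchase
and holding cash from then on. On the event that this happens, the new strategy
yields at least $U(K_{\min})$, whereas the old one yields at most
$e^{C_0T}U(\underline w)$ in conditional expectation. Hence $V(t,x)$ is the
supremum over prudent strategies. These satisfy, pathwise,
\begin{equation}\label{eq:prudent}
  w\geq w-D_T\geq\min\bigl\{w,\underline w/\textstyle\sup_s\cE_s\bigr\},
\end{equation}
so all negative moments of $w-D_T$ are bounded under every prior.

Scaling, Taylor's formula for $h\geq-y/2$, and $U\geq0$ give
\[
  U(y+h)\geq U(y)+U'(y)h-C_\alpha y^{-1-\alpha}h^2,\qquad y>0,\ h\in\R.
\]
We apply this with $y=w-D_T$, multiply by $\cE_T^{1-\alpha}$ and take
expectations to get
\[
  J(u;t,w+h,p')\geq\sum_{n=1}^Np'_n(a_n+b_nh)-Ch^2.
\]
Here $a_n:=J(u;t,w,e_n)\in[0,C]$ and
$b_n:=\E[\cE_T^{1-\alpha}(w-D_T)^{-\alpha}\,|\,Y_t=e_n]\in[1/C,C]$. Passing to a
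limit of $(a,b)$ along a maximizing sequence yields \eqref{eq:support} with
$g=(p\cdot b,a)$.
\end{proof}

The next two lemmas follow from a rescaling of time and from the usual dynamic
programming arguments. Their proofs are in Appendix~\ref{app}.

\begin{lemma}\label{lem:time}
Let $t,t'\leq T_0<T$ and let $\iota:[t,T]\to[t',T]$ be the increasing affine
bijection. Suppose that $K(\iota(s),q)\leq(1+\kappa)K(s,q)$ for all $s,q$ and some
$\kappa\in[0,1]$. Then
\[
  V(t',x)\geq V(t,x)-C(|t-t'|+\kappa),\qquad x\in[w_0,w_1]\times\Delta,
\]
where $C$ depends on the fee only through $K_{\min}$.
\end{lemma}

From now on we assume that $\omega(0+)=0$. Lemma~\ref{lem:time} then gives
\begin{equation}\label{eq:time}
  |V(t,x)-V(t',x)|\leq C\omega(|t-t'|),\qquad t,t'\leq T_0,\ x\in[w_0,w_1]\times\Delta.
\end{equation}
Together with Lemma~\ref{lem:semiconvex} and \eqref{eq:growth}, this shows that
$V$ is continuous everywhere.

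\begin{lemma}\label{lem:dpp}
We have $V\geq\cM V$, and $\cM^qV(t,x)$ is the supremum of $J(u;t,x)$ over the
strategies with $(\tau_1,q_1)=(t,q)$. Let $u$ be admissible, let $\pi$ be its
trading rule before the first purchase, and let $\vartheta\in[t,T]$ be a stopping
time of $R$. Then
\begin{align}
  V(t,x)&\geq\E\bigl[V(\vartheta,X^\pi_\vartheta)\bigr],\label{eq:dpp1}\\
  J(u;t,x)&\leq\E\bigl[\cM^{q_1}V(\tau_1,X^\pi_{\tau_1})1_{\{\tau_1\leq\vartheta\}}
    +V(\vartheta,X^\pi_\vartheta)1_{\{\tau_1>\vartheta\}}\bigr].\label{eq:dpp2}
\end{align}
\end{lemma}

Taking $\vartheta=\tau_1\wedge T$ in both inequalities, we obtain
\begin{equation}\label{eq:regret}
  V(t,x)-J(u;t,x)\geq\E\bigl[(V-\cM^{q_1}V)(\tau_1,X^\pi_{\tau_1})1_{\{\tau_1\leq T\}}\bigr].
\end{equation}

\begin{remark}
By \eqref{eq:dpp1} and $V\geq\cM V$, the function $V$ is a viscosity
supersolution of the HJBQVI. The comparison principle \cite[Theorem~4.6]{KMZ}
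gives $V\geq V^+$, where $V^+$ is the solution constructed in \cite{KMZ}. The
reverse inequality is shown in \cite[Section~4.3]{KMZ}. Thus, when
$\omega(0+)=0$, our results also describe $V^+$. We use neither this
identification nor the existence of optimal strategies.
\end{remark}

\subsection{Smooth Fit in the Directions of the Noise}

\begin{theorem}\label{th:noise}
Suppose that $\omega(0+)=0$. Uniformly for $(t,x)$ in compact subsets of
$[0,T)\times\cO$, with $g$ as in Lemma~\ref{lem:semiconvex},
\[
  |V(t,x+\xi)-V(t,x)-g\cdot\xi|\leq C\omega(|\xi|^2)
  \qquad\text{for all small }\xi\in E(x).
\]
In particular, $V(t,\cdot)$ is differentiable at $x$ along $E(x)$ if
$\omega(h)=o(\sqrt h)$.
\end{theorem}

\begin{proof}
Let $f(\xi):=V(t,x+\xi)-V(t,x)-g\cdot\xi+C|\xi|^2$ with $C$ large. By
Lemma~\ref{lem:semiconvex}, $f\geq0=f(0)$, and $f$ is convex and Lipschitz on a
ball $\{|\xi|\leq\gamma\}$. Fix a constant $\pi\in\Pi$, and let
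$\xi_h:=X^\pi_{t+h}-x$ and $\beta_h:=I_{t+h}-I_t$. The coefficients of the state
equation are Lipschitz, so
\[
  |\E[\xi_h]|+\E\bigl[|\xi_h|^2\bigr]+\E\bigl[|\xi_h-\Sigma(x,\pi)\beta_h|\bigr]\leq Ch.
\]
In \eqref{eq:dpp1} with $\vartheta=t+h$, use \eqref{eq:time} on
$\{|\xi_h|\leq\gamma\}$ and $V(t,x+\xi_h)\leq C|\xi_h|^2$ on the complement. This
gives $\E[V(t,x+\xi_h)]\leq V(t,x)+C\omega(h)$, and hence
$\E[f(\xi_h)]\leq C\omega(h)$.

For small $h$, each of the two events
$\{\sqrt h\leq\pm\beta_h\leq2\sqrt h,\ |\xi_h|\leq\gamma\}$ has probability at
least $1/10$. Since $f$ increases along rays in the ball, on these events
\[
  f(\xi_h)\geq f\bigl(\pm\sqrt h\,\Sigma(x,\pi)\bigr)-C|\xi_h-\Sigma(x,\pi)\beta_h|.
\]
Thus $f\leq C\omega(h)$ at the four points $\pm\sqrt h\,\Sigma(x,\underline\pi)$
and $\pm\sqrt h\,\Sigma(x,\overline\pi)$, and therefore on their convex hull. This
hull contains the disc of radius $\sqrt h/C$ in $E(x)$. We conclude by the
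subadditivity of $\omega$.
\end{proof}

\begin{corollary}\label{cor:two}
Let $N=2$. If $\omega(h)=o(\sqrt h)$, then $\mathrm D_xV$ exists and is continuous
on $[0,T)\times\cO$. If $\omega(h)=O(h)$, then the weak derivatives $V_t$ and
$\mathrm D_x^2V$ are locally bounded there, that is,
$V\in W^{1,2,\infty}_{\rm loc}$.
\end{corollary}

\begin{proof}
For $N=2$ the plane $E(x)$ is the whole tangent space. Hence $V(t,\cdot)$ is
differentiable and the vector $g$ in \eqref{eq:support} is its gradient. The
gradient is continuous because \eqref{eq:support} is preserved under limits in
$(t,x)$. If $\omega(h)=O(h)$, then Theorem~\ref{th:noise} is a two-sided quadratic
bound and \eqref{eq:time} is a Lipschitz bound.
\end{proof}

\section{Construction of a Market with Three Regimes}\label{sec:market}

\subsection{The Market and the Fee}

Let $N=3$, $T=1$, $\alpha=1/2$ and $\Pi=[-2,2]$. With
$m:=(-1,1/5,1)^\intercal$, $\rho:=1/100$ and a small $\varepsilon>0$, we take
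\begin{equation}\label{eq:market}
  \mu=\varepsilon^2m,\quad \sigma=\varepsilon,\quad
  Q_{ij}=\rho/3\ \ (i\neq j),\quad \cN_k\sim N(0,\varepsilon^4),\quad
  K(t,q)=\varepsilon^2k(q).
\end{equation}
The function $k$ is chosen below. Write $y_s:=m^\intercal Y_s$. An opinion of
quality $q$ is equivalent to observing $\zeta y_s$ plus standard normal noise,
where $\zeta:=q/(1-q)$. On $\Delta^\circ$ we define
\[
  v(p):=\sum_np_nm_n^2-(m^\intercal p)^2,\qquad
  c(p):=\log p_2-\tfrac25\log p_1-\tfrac35\log p_3,\qquad
  r(p):=\frac{\sqrt{p_2p_3}}{v(p)}.
\]
The vector $(-2/5,1,-3/5)$ is orthogonal to $(1,1,1)$ and to $m$. Hence $\sigma^p$
is tangent to the level sets of $c$, and between purchases It\^o's formula gives
\begin{equation}\label{eq:c}
  \rd c(p(s))=\Bigl[\frac\rho3\,b(p(s))+\frac{12}{25}\varepsilon^2\Bigr]\rd s,
  \qquad b(p):=\frac1{p_2}-\frac2{5p_1}-\frac3{5p_3}.
\end{equation}
For the same reason, an opinion increases $c$ by exactly $12\zeta^2/25$, whatever
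its outcome. Let $\bar v_q(p)$ denote the expected posterior variance after one
opinion of quality $q$. The following two computations are carried out in
Appendix~\ref{app}.

\begin{lemma}\label{lem:geometry}
There is $p^*\in\Delta^\circ$ near which $(v,c)$ are smooth coordinates, and a
coordinate square $P=\{|v-v^*|\leq\kappa,\ |c-c^*|\leq\kappa\}$ centered at $p^*$,
such that
\[
  v>3/5,\qquad b\geq3,\qquad \partial_c(vr)>0,\qquad \partial_v(vr)>0
  \qquad\text{on }P.
\]
Moreover, $p^*$ is the unique minimizer of $r$ on $P\cap\{c\geq c^*\}$.
\end{lemma}

\begin{lemma}\label{lem:mmse}
The function $\bar v_q(p)$ is continuous in $(q,p)$ and smooth in
$p\in\Delta^\circ$. As $q\uparrow1$, there are numbers $0<\eta_q\to0$ such that
$\bar v_q/\eta_q\to\sqrt{p_2p_3}=vr$ in $C^1_{\rm loc}(\Delta^\circ)$. Moreover,
the posterior variance is at most $9/25+o(1)$, uniformly over all outcomes and
locally uniformly in the prior.
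\end{lemma}

Put $r^*:=r(p^*)$. The function $v$ is concave and exceeds $3/5$ at the uniform
distribution. We may therefore fix a compact convex set
$P'\subset\Delta^\circ\cap\{v\geq3/5\}$ which contains the uniform distribution
and a neighborhood of $P$. The remaining parameters are chosen in the following
order.

First, $\bar q$ is taken close to $1$. We write $\bar v:=\bar v_{\bar q}$,
$\eta:=\eta_{\bar q}$ and $k_\rL:=1-\eta r^*$. By the two lemmas we may assume:
\begin{itemize}
\item $k_\rL\geq0.95$, and $\partial_c\bar v>0$ and $\partial_v\bar v>0$ on $P$;
\item on $P'$, the function $\bar v$ is at most $1/10$ and is $1$-Lipschitz for
the $\ell^1$ norm;
\item for priors in $P'$, the posterior variance at quality $\bar q$ is at most
$0.38$.
\end{itemize}

Second, $\delta\in(0,\eta^2\wedge0.05)$ is taken small depending on $\bar q$. We
choose $q_\rL<\bar q<q_\rH$ with $\bar v_{q_\rL}\leq\bar v+\delta$ and
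$\bar v_{q_\rH}\leq\delta$ on $P'$. We let $k$ be any continuous, strictly
increasing function with $k(1-)=\infty$ and
\begin{equation}\label{eq:fee}
  k_\rL-\delta<k(0)<k(q_\rL)<k_\rL+\delta,\qquad
  1-\delta<k(\bar q)<k(q_\rH)<1+\delta.
\end{equation}
In particular $k\geq0.9$. A real-analytic choice is a suitable polynomial with
positive derivative plus a small multiple of $1/(1-q)$. We call a quality
\emph{low} if $q\leq\bar q$ and \emph{high} otherwise.

Third, $\varepsilon$ is taken small depending on all previous choices. All
statements below are understood to hold for parameters chosen in this way.

\subsection{Expansion of the Value Function}

For $z=(t,w,p)$ we use the normalization
\[
  \hat J(u;z):=\varepsilon^{-2}\sqrt w\,\bigl(J(u;z)-2\sqrt w\bigr),\qquad
  \hat V(z):=\varepsilon^{-2}\sqrt w\,\bigl(V(z)-2\sqrt w\bigr).
\]
Let $\bar p(s)$ be the unconditional law of $Y_s$, let
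$\ell(t):=\int_t^1e^{-2\rho(s-t)}\rd s$, and put $\lambda:=w\ell(t)$. To leading
order, the value without opinions and the net gains from the two tiers will be
\[
  F(z):=w\int_t^1\bigl(m^\intercal\bar p(s)\bigr)^2\rd s,\qquad
  G_\rL(z):=\lambda(v-\bar v)(p)-k_\rL,\qquad G_\rH(z):=\lambda v(p)-1.
\]
For $\beta\in(0,1]$ we consider the compact sets
\begin{align*}
  \B_\beta&:=\bigl\{z:0\leq t\leq\beta/2,\ p\in P,\
    |v-v^*|\vee|c-c^*|\leq\beta\kappa,\ |\lambda v-1|\leq\beta/10\bigr\},\\
  \B'&:=\bigl\{z:0\leq t\leq1/2,\ p\in P',\ 0.9\leq w\leq2/(1-t)\bigr\}.
\end{align*}
Since $0.98(1-t)\leq\ell(t)\leq1$ and $3/5\leq v\leq1$ on $P$, we have
$\B_1\subset\B'$.

Let $\P^0$ be the law under which $(Y,\cN)$ is unchanged and $R$ is an
independent Brownian motion. For a strategy $u$, set
\[
  \theta_\rL:=\P^0[\tau_1\leq1,\ q_1\leq\bar q],\quad
  \theta_\rH:=\P^0[\tau_1\leq1,\ q_1>\bar q],\quad
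  \mathsf d:=\E^0[(\tau_1-t)1_{\{\tau_1\leq1\}}].
\]
These numbers do not depend on $p$, because $(\tau_1,q_1)$ is a function of $R$.

\begin{proposition}\label{prop:expansion}
On $\B'$, every admissible strategy satisfies
\begin{equation}\label{eq:upper}
  \hat J(u;\cdot)\leq F+\theta_\rL G_\rL+\theta_\rH G_\rH-\mathsf d/3+2\delta.
\end{equation}
Conversely, $\hat J\geq F-4\delta$ can be achieved without purchases, and
$\hat J\geq F+G_i-4\delta$ with one immediate purchase of quality $q_i$, for
$i\in\{\rL,\rH\}$.
\end{proposition}

\begin{proof}
Step 1. Passage to $\P^0$. Let
$\Phi:=(k(q_1)\wedge1)1_{\{\tau_1\leq1\}}+0.9\cdot1_{\{\tau_2\leq1\}}$, so that
$D_1\geq\varepsilon^2\Phi/\sup_s\cE_s$. We have
$\sqrt w\,U(W_1)\leq\sqrt{\cE_1}(2w-D_1)$, and It\^o's formula gives
\begin{equation}\label{eq:ito}
  \E\bigl[\sqrt{\cE_1}\bigr]
  =1+\frac{\varepsilon^2}2\E\int_t^1\sqrt{\cE_s}\Bigl(\pi_sy_s-\frac{\pi_s^2}4\Bigr)\rd s.
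\end{equation}
Uniformly in $u$, the variables $\sup_s|\cE_s^{\pm1}-1|$ are $O(\varepsilon)$ in
$L^2$. The drift of $R$ is $\varepsilon y$, so by Girsanov's theorem the law of
$(Y,\cN,R)$ is within $O(\varepsilon)$ of $\P^0$ in total variation. Therefore
\begin{equation}\label{eq:limit}
  \hat J(u;z)\leq\E^0\Bigl[w\int_t^1\Bigl(\pi_sy_s-\frac{\pi_s^2}4\Bigr)\rd s-\Phi\Bigr]
  +O(\varepsilon).
\end{equation}

Step 2. A second purchase does not help. We work under $\P^0$ and condition on the
path of $R$, which makes $\tau_1$ and $q_1$ deterministic. Note that
$\max_{\pi\in\Pi}(\pi a-\pi^2/4)=a^2$ for $|a|\leq1$. If there is no purchase, the
expectation in \eqref{eq:limit} is thus at most $F$.

Otherwise we improve the first opinion free of charge. A low opinion can be
realized, up to a known factor, as an opinion of quality $\bar q$ plus
independent noise, or as pure noise if $q_1=0$. In this case we reveal the opinion
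of quality $\bar q$. If the opinion is high, we reveal $Y_{\tau_1}$. Let $\cG$ be
generated by $Z_1$ and this additional information. Then
$\Var(y_{\tau_1}|\cG)\leq0.38$. The function $v$ is $3$-Lipschitz for the $\ell^1$
norm, and the law of the chain moves at speed at most $2\rho$. Hence
$\Var(y_s|\cG)\leq0.44$ for all $s\geq\tau_1$.

The event $\{\tau_2\leq1\}$ belongs to $\cG$. Off this event, $\pi_s$ is
$\cG$-measurable, and the conditional mean of the integrand is at most
$\E^0[y_s|\cG]^2$. On this event, it is at most
$\E^0[y_s|\cG]^2+\Var(y_s|\cG)$. The additional gain is at most
$0.44\,w(1-t)\leq0.88$, which is less than the additional charge in $\Phi$.

Let $H:=v-\bar v$ if $q_1$ is low and $H:=v$ if it is high. Since
$\bar p$ relaxes to the uniform distribution at rate $\rho$,
\[
  \E^0\bigl[\E^0[y_s|\cG]^2\bigr]
  =\bigl(m^\intercal\bar p(s)\bigr)^2+e^{-2\rho(s-\tau_1)}H(\bar p(\tau_1)),
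  \qquad s\geq\tau_1.
\]
Given $R$, the expectation in \eqref{eq:limit} is therefore at most
\[
  F+w\ell(\tau_1)H(\bar p(\tau_1))-k(q_1)\wedge1.
\]

Step 3. The cost of delay. The path $\bar p$ stays in $P'$, where $H\geq1/2$ and
$H$ is $4$-Lipschitz. Since $\ell\leq1$ and $\ell'\leq-0.98$,
\[
  \ell(s)H(\bar p(s))\leq\ell(t)H(p)-0.49(s-t)+8\rho(s-t)
  \leq\ell(t)H(p)-0.4(s-t).
\]
Using $w\geq0.9$ and \eqref{eq:fee}, and integrating over $R$, we arrive at
\eqref{eq:upper}.

Step 4. The lower bounds. Buy one opinion of quality $q_i$ at time $t$ and use
$\pi_s=2\E^0[y_s|Z_1]$. Then $J=2\sqrt{w-\varepsilon^2k(q_i)}\,\E[\sqrt{\cE_1}]$.
By \eqref{eq:ito},
\[
  \hat J=F+\lambda(v-\bar v_{q_i})-k(q_i)+O(\varepsilon)\geq F+G_i-4\delta,
\]
where we have used $\lambda\leq2$. Without a purchase, use
$\pi_s=2m^\intercal\bar p(s)$.
\end{proof}

A uniform expansion cannot by itself detect a kink. We use it to read off
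$\theta_\rL$ from the gradient of the affine function $p\mapsto\hat J(u;t,w,p)$.
This is possible because $\partial_cG_\rH=0$ in the coordinates $(v,c)$, whereas
$\partial_cG_\rL=-\lambda\partial_c\bar v<0$. For $z\in\B_1$ and a vector $g$, set
\[
  \Theta(z,g):=\frac{\partial_cF(z)-g\cdot\partial_cp}{\lambda\,\partial_c\bar v(p)}.
\]

\begin{lemma}\label{lem:good}
Let $z\in\B_1$, let $u$ be admissible with $\hat J(u;z)\geq\hat V(z)-\delta$, and
let $g:=\nabla_p\hat J(u;z)$.
\begin{enumerate}
\item[(i)] At $z$ we have
$\theta_\rL G_\rL+\theta_\rH G_\rH\geq\max\{0,G_\rL,G_\rH\}-7\delta$.
\item[(ii)] We have $|\Theta(z,g)-\theta_\rL|\leq1/10$ and
\[
  \bigl|g\cdot\partial_vp-\partial_vF-\lambda(\theta_\rL+\theta_\rH)
  +\theta_\rL\lambda\,\partial_v\bar v\bigr|\leq\lambda\,\partial_v\bar v/10.
\]
\item[(iii)] Let $A$ be the event that $\tau_1\leq1$, $q_1$ is low, and
$(s,X^\pi_s)\in\B_1$ for all $s\in[t,\tau_1]$. If $z\in\B_{1/2}$, then
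$\P[A]\geq\theta_\rL-1/10$.
\end{enumerate}
\end{lemma}

\begin{proof}
Proposition~\ref{prop:expansion} gives
$\hat J(u;z)\geq F+\max\{0,G_\rL,G_\rH\}-5\delta$. Comparing this with
\eqref{eq:upper} yields (i), and also $\mathsf d\leq21\delta$.

For (ii), consider $F+\theta_\rL G_\rL+\theta_\rH G_\rH+2\delta-\hat J(u;\cdot)$
as a function of the prior, with $(t,w)$ fixed. It is non-negative on $P'$ and at
most $7\delta$ at $p$. Since $\hat J$ is affine in the prior, its second
derivatives are bounded by a constant depending only on $\bar q$. Taylor's formula
with step $\sqrt\delta$ shows that its gradient at $p$ has norm at most
$C_{\bar q}\sqrt\delta$. Both estimates follow for small $\delta$.

For (iii), there is $h_0>0$, independent of $z\in\B_{1/2}$, $\delta$ and
$\varepsilon$, such that $(s,w,\bar p(s))\in\B_{3/4}$ for $s\in[t,t+h_0]$. The
variable $\sup_s|X^\pi_s-(w,\bar p(s))|$ is $O(\varepsilon)$ in $L^1$, and
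$\P^0[t+h_0<\tau_1\leq1]\leq21\delta/h_0$. Hence
$\P[A]\geq\theta_\rL-21\delta/h_0-O(\varepsilon)$.
\end{proof}

\section{Failure of Smooth Fit}\label{sec:failure}

\subsection{Time-Independent Fees}

The map $(z,q)\mapsto\cM^qV(z)$ is continuous, so the supremum in $\cM V$ is
attained on $\B_1$ and the set
\[
  \interv_\rL:=\Bigl\{z\in\B_1:V(z)=\max_{q\leq\bar q}\cM^qV(z)\Bigr\}\subset\interv
\]
is compact. By \eqref{eq:c} and Lemma~\ref{lem:geometry}, the function
$\psi(z):=c(p)-\rho t$ increases along $(s,X^\pi_s)$ as long as this process stays
in $\B_1$. With the convention $\max\emptyset=-\infty$, we define
\[
  \Psi(t):=\max\bigl\{\psi(z'):z'=(t',w',p')\in\interv_\rL,\ t'\geq t\bigr\}.
\]
By a subgradient at $z$ we mean a subgradient of the convex function
$\hat V(t,w,\cdot)$ at $p$. Subgradients are bounded on $\B_1$, and a limit of
subgradients at points $z_i\to z$ is a subgradient at $z$. Every limit of
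$\nabla_p\hat J(u_j;z)$ along a maximizing sequence $(u_j)$ is a subgradient at
$z$ as well. Maximizing sequences are always taken to be admissible.

\begin{lemma}\label{lem:subgradients}
\begin{enumerate}
\item[(i)] At every $z\in\interv_\rL$ we have
$G_\rL\geq\max\{0,G_\rH\}-7\delta$, and there is a subgradient $g$ with
$\Theta(z,g)\geq9/10$.
\item[(ii)] If $z\in\B_{1/2}$ and $\psi(z)>\Psi(t)$, then
$\limsup\theta_\rL\leq1/10$ along every maximizing sequence, and there is a
subgradient $g$ with $\Theta(z,g)\leq1/5$.
\item[(iii)] If $z=(t,x)\in\interv_\rL$ is a limit of points of
$(\interv\cap\B_1)\setminus\interv_\rL$, then $V(t,\cdot)$ is not differentiable
at $x$ in the direction $(0,\sigma^p(p))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma~\ref{lem:dpp} there is a maximizing sequence with $\theta_\rL=1$.
Apply Lemma~\ref{lem:good}.

(ii) The compact set $\{z'\in\B_1:t'\geq t,\ \psi(z')\geq\psi(z)\}$ does not meet
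$\interv_\rL$. On this set, $V-\cM^qV\geq\gamma$ for all $q\leq\bar q$ and some
$\gamma>0$. On the event $A$ the first purchase is made in this set, because
$\psi$ increases. Hence \eqref{eq:regret} gives $V(z)-J(u;z)\geq\gamma\P[A]$, and
$\P[A]\to0$ along every maximizing sequence. The claims follow from
Lemma~\ref{lem:good}(iii) and~(ii).

(iii) At the approximating points there are maximizing sequences with
$\theta_\rH=1$. By Lemma~\ref{lem:good}(ii), there are therefore two subgradients
at $z$ for which $g\cdot\partial_vp$ is within $\lambda\partial_v\bar v/10$ of
$\partial_vF+\lambda$ and of $\partial_vF+\lambda-\lambda\partial_v\bar v$,
respectively. These two slopes differ. Finally, $\partial_vp$ is parallel to
$\sigma^p$, since both are tangent to the level set of $c$.
\end{proof}

We call $z'\in\interv_\rL$ a \emph{tip} if it attains the maximum in $\Psi(t)$ for
some $t\in[0,1/8]$. To apply Lemma~\ref{lem:subgradients}(ii) next to a tip, we
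have to show that tips exist and are not created by the restriction to $\B_1$.

\begin{lemma}\label{lem:tips}
The function $\Psi$ is finite on $[0,1/8]$, it satisfies $\Psi(0)>\Psi(1/8)$, and
every tip belongs to $\B_{1/3}$.
\end{lemma}

\begin{proof}
In this proof $o(1)$ refers to $\bar q\uparrow1$ and is uniform in
$t\in[0,1/8]$. Recall that $\delta\leq\eta^2$. By Lemma~\ref{lem:mmse}, uniformly
on $\B_1$,
\begin{equation}\label{eq:difference}
  G_\rL-G_\rH=\eta\bigl(r^*-\lambda v(p)r(p)+o(1)\bigr).
\end{equation}
Fix $\gamma\in(0,\kappa/2)$ and consider the point $z\in\B_{1/2}$ at time $t$ with
$v=v^*$, $c=c^*-\gamma$ and $\lambda v=1$. There $G_\rH=0$, and $G_\rL/\eta$ has a
positive limit because $\partial_cr>0$. By Lemma~\ref{lem:good}(i), every
maximizing sequence eventually has $\theta_\rL\geq1-o(1)$.
Lemma~\ref{lem:subgradients}(ii) then forces $\Psi(t)\geq\psi(z)$. Since $\gamma$
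is arbitrary, $\Psi(t)\geq c^*-\rho t-o(1)$.

Now let $z'$ attain $\Psi(t)$. The bound just obtained,
Lemma~\ref{lem:subgradients}(i) and \eqref{eq:difference} give
\[
  c(p')\geq c^*+\rho(t'-t)-o(1),\qquad
  \lambda'v(p')\geq1-o(1),\qquad
  \lambda'v(p')r(p')\leq r^*+o(1).
\]
Since $p^*$ is the unique minimizer of $r$ on $P\cap\{c\geq c^*\}$, compactness
yields $p'=p^*+o(1)$. It follows that $\lambda'v(p')=1+o(1)$, $t'=t+o(1)$ and
$\Psi(t)=c^*-\rho t+o(1)$. This proves the claims for $\bar q$ close to $1$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Consider the market \eqref{eq:market} with parameters chosen as in
Section~\ref{sec:market}. There is a set $\mathcal T\subset(0,1)$ of positive
Lebesgue measure such that, for every $t\in\mathcal T$, some $x=(w,p)\in\cO$ has
the following properties.
\begin{enumerate}
\item[(i)] The function $V(t,w,\cdot)$ is not differentiable at $p$.
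\item[(ii)] The point $(t,x)$ belongs to $\interv$ and to the closure of $\cont$.
\item[(iii)] The function $V(t,\cdot)$ is not in $W^{2,2}$ on any neighborhood of
$x$.
\end{enumerate}
In particular, $V$ is neither in $C^1$ nor in $W^{1,2,2}_{\rm loc}$ on
$(0,1)\times\cO$.
\end{theorem}

\begin{proof}
All parameters are now fixed, and constants may depend on them. Note that
$\omega(h)=h$.

Step 1. Every tip $z=(t,w,p)$ satisfies (i) and (ii). We have $\psi(z)=\Psi(t)$.
Let $z_h$ be obtained from $z$ by increasing $c$ by a small $h>0$, with $t$, $w$
and $v$ fixed. Then $z_h\in\B_{1/2}$ and $\psi(z_h)>\Psi(t)$. Applying
Lemma~\ref{lem:subgradients}(ii) and letting $h\downarrow0$, we find a subgradient
at $z$ with $\Theta\leq1/5$. Lemma~\ref{lem:subgradients}(i) provides another one
with $\Theta\geq9/10$. This proves (i).

Moreover, $z_h\notin\interv_\rL$. If $z_h\in\interv$ along a sequence
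$h\downarrow0$, then Lemma~\ref{lem:subgradients}(iii) would contradict
Theorem~\ref{th:noise}. Hence $z_h\in\cont$ for all small $h$, which proves (ii).

Step 2. Every tip satisfies (iii). Write $V(t,\cdot)=f(\xi,a)$, where
$\xi\in\R^2$ is the increment of $(w,v)$ and $a$ is the increment of $c$ from the
tip. The function $f$ is Lipschitz and semiconvex near the origin. The surface
$\{a=0\}$ is tangent to $E(x)$. After subtracting an affine function of $\xi$,
Theorem~\ref{th:noise} therefore gives $|f(\xi,0)|\leq C|\xi|^2$. By Step~1, the
subdifferential of $f$ at the origin then contains vectors $(0,\gamma_1)$ and
$(0,\gamma_2)$ with $\gamma:=\gamma_2-\gamma_1>0$. For small $\xi$ and $a>0$,
\[
  f(\xi,a)+f(\xi,-a)-2f(\xi,0)\geq\gamma a-C(|\xi|^2+a^2).
\]
Take $a=L|\xi|^2$ with $L$ large. For small $\xi$ the right-hand side is at least
$\gamma a/2$. If $f$ were in $W^{2,2}$, then for almost every $\xi$ the left-hand
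side would be at most $a\sqrt{2a}\,\|\partial_a^2f(\xi,\cdot)\|_{L^2}$. Thus
$\|\partial_a^2f(\xi,\cdot)\|_{L^2}^2\geq\gamma^2/(8L|\xi|^2)$. This is not
integrable near the origin of $\R^2$, a contradiction.

Step 3. The function $\Psi$ is Lipschitz on $[0,1/8]$. Let $z=(t,w,p)$ be a tip.
For $L,h>0$, let $z'=(t+h,w,p')$, where $p'$ is obtained from $p$ by decreasing
$c$ by $Lh$ with $v$ fixed. For small $h$ we have $z'\in\B_{1/2}$. Suppose that
$\psi(z')>\Psi(t+h)$. Then there are subgradients $g$ at $z$ and $g'$ at $z'$ with
$\Theta(z,g)\geq9/10$ and $\Theta(z',g')\leq1/5$. Adding the two subgradient
inequalities and using \eqref{eq:time} gives
\[
  (g'-g)\cdot(p-p')\leq Ch,
\]
with $C$ independent of $L$. On the other hand, the definition of $\Theta$ gives
\[
  (g'-g)\cdot(p-p')\geq Lh\Bigl(\frac7{10}\min_{\B_1}\lambda\,\partial_c\bar v-O(Lh+h)\Bigr).
\]
For a large $L$ and all small $h$, uniformly over tips, these inequalities are
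incompatible. Hence
\[
  \Psi(t+h)\geq\psi(z')=\Psi(t)-(L+\rho)h.
\]
For an arbitrary $s\in[0,1/8]$, the non-increasing function $\Psi$ is constant
between $s$ and the time of a tip attaining $\Psi(s)$. The same bound therefore
holds with $s$ in place of $t$.

Step 4. Conclusion. By Step~3 and Lemma~\ref{lem:tips}, the set
$\mathcal T:=\{t\in(0,1/8):\Psi'(t)<0\}$ has positive measure. For
$t\in\mathcal T$, a tip attaining $\Psi(t)$ lies at time $t$, since otherwise
$\Psi$ would be constant to the right of $t$. Steps~1 and~2 apply to this tip. The
last assertion follows from (i), (iii) and Fubini's theorem.
\end{proof}

\begin{remark}
The fee enters only through the open conditions \eqref{eq:fee}, so the kinks do
not depend on an exact tuning of prices. The example extends to every $N>3$ by
splitting the second regime into copies with the same drift. The new value
function is the old one composed with the linear map that merges the copies.
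\end{remark}

\subsection{Fees that are Rough in Time}

The kinks of Theorem~\ref{th:main} are transversal to the noise, as
Theorem~\ref{th:noise} requires. We finally show that a kink along the noise can
appear as soon as $o(\sqrt h)$ is replaced by $O(\sqrt h)$.

\begin{theorem}\label{th:rough}
In the market \eqref{eq:market}, replace the fee by
$K(t,q)=(1+M\sqrt t)\,\varepsilon^2k(q)$, so that $\omega(h)\leq h+M\sqrt h$. If
the parameters are chosen as in Section~\ref{sec:market} and $M$ is then taken
large, there is $x=(w,p)\in\cO$ at which $V(0,\cdot)$ is not differentiable in the
direction $(0,\sigma^p(p))\in E(x)$.
\end{theorem}

\begin{proof}
Raising the fee preserves \eqref{eq:upper}, and the lower bounds in
Proposition~\ref{prop:expansion} are unchanged at $t=0$. Hence
Lemma~\ref{lem:good}(i),(ii) and Lemma~\ref{lem:subgradients}(i),(iii) remain
valid for points at time $0$. Before choosing $\bar q$, fix $p\in P$ and $a$ with
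$1<a<r^*/r(p)<1.1$. Consider the segment
\[
  \Lambda:=\{(0,w,p):a\leq\lambda v(p)\leq1.1\}\subset\B_1.
\]

Step 1. It suffices to show that $\Lambda\subset\interv$. By
\eqref{eq:difference}, $G_\rL-G_\rH>7\delta$ at the lower end of $\Lambda$ and
$G_\rH-G_\rL>7\delta$ at the upper end. If $\Lambda\subset\interv$, then by
Lemma~\ref{lem:good}(i) the lower end belongs to $\interv_\rL$ and the upper end
does not. Lemma~\ref{lem:subgradients}(iii) then applies to the highest point of
$\Lambda\cap\interv_\rL$.

Step 2. Bounds at later times. Fix $(0,x)\in\Lambda$ and put $h:=M^{-2}$. We claim
that there are $C,\gamma>0$, independent of $x$ and of large $M$, such that for
all states $x'$, all $s\leq h$ and all affordable $q$,
\begin{align}
  V(h,x')&\leq\cM V(0,x)+C|x'-x|-\gamma,\label{eq:late}\\
  \cM^qV(s,x')&\leq\cM V(0,x)+C|x'-x|+Cs-\gamma M\sqrt s.\label{eq:early}
\end{align}
By \eqref{eq:growth} and $M\sqrt s\leq1$, it is enough to treat $x'$ in a fixed
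neighborhood of $x$. The constants in Lemmas~\ref{lem:semiconvex}
and~\ref{lem:time} do not depend on $M$.

From time $h$ on, fees are at least doubled. We repeat the proof of
\eqref{eq:upper} with $2\Phi$ in place of $\Phi$. Since $G_\rL,G_\rH<0.9$ at
$(h,x)$, this gives $\hat V(h,x)\leq F(h,x)+2\delta\leq F(0,x)+2\delta$. An
immediate high purchase at time $0$ achieves $\hat J\geq F(0,x)+a-1-4\delta$. For
small $\delta$, Lemma~\ref{lem:semiconvex} now yields \eqref{eq:late}.

For \eqref{eq:early}, fix a small $w_0>0$. If the purchase leaves less than $w_0$,
the bound follows from \eqref{eq:growth} and $\cM V(0,x)\geq U(w-K(0,0))$.
Otherwise we use the two lemmas at the states after the purchase. Since the fee
increases in time, Lemma~\ref{lem:time} with $\kappa=0$ gives
$V(s,\cdot)\leq V(0,\cdot)+Cs$ there. Moreover,
$K(s,q)-K(0,q)\geq K_{\min}M\sqrt s$, and $V$ increases in wealth at a rate
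bounded from below. Hence
\[
  \cM^qV(s,x')\leq\cM^qV(0,x')+Cs-\gamma M\sqrt s.
\]
For these $q$ and $|x'-x|\leq w_0/2$, the function $\cM^qV(0,\cdot)$ is uniformly
Lipschitz. In wealth this follows from Lemma~\ref{lem:semiconvex}. In the prior it
holds because, by Lemma~\ref{lem:dpp}, the function is a supremum of uniformly
bounded affine functions. This proves \eqref{eq:early}.

Step 3. Conclusion. Let $u$ be admissible and $\vartheta:=\tau_1\wedge h$. By
\eqref{eq:dpp2}, \eqref{eq:late} and \eqref{eq:early},
\[
  J(u;0,x)\leq\cM V(0,x)+\E\bigl[CX^*+C\vartheta-\gamma M\sqrt\vartheta\bigr],
  \qquad X^*:=\sup_{s\leq\vartheta}|X^\pi_s-x|.
\]
The Burkholder--Davis--Gundy inequality gives
$\E[X^*]\leq C\E[(1+X^*)\sqrt\vartheta]$. Since $\sqrt\vartheta\leq1/M$, it follows
that $\E[X^*]\leq2C\E[\sqrt\vartheta]$ for large $M$. Thus
$J(u;0,x)\leq\cM V(0,x)$ for all $u$ once $M$ is large, and
$\Lambda\subset\interv$.
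\end{proof}

\appendix
\section{Proofs of the Auxiliary Lemmas}\label{app}

\paragraph{Proof of Lemma~\ref{lem:time}.}
Let $\gamma:=(T-t')/(T-t)$. We run the problem started at $t'$ on the clock
$\iota$ and divide the observation $R$ by $\sqrt\gamma$. The chain then has
generator $\gamma Q$, and the observation is a Brownian motion with drift
$\sqrt\gamma\,\chi$, where $\chi:=\mu^\intercal Y/\sigma$. The volatility becomes
$\sqrt\gamma\,\sigma$. With respect to the problem started at $t$, the law of
$(Y,\cN,R)$ has density
\[
  L=\gamma^{\nu}\exp\Bigl((\gamma-1)\int_t^TY^\intercal QY\rd s
  +(\sqrt\gamma-1)\int_t^T\chi\,\rd B-\frac{(\sqrt\gamma-1)^2}2\int_t^T\chi^2\rd s\Bigr),
\]
where $\nu$ is the number of jumps of $Y$.

Take a prudent strategy $u$ for $(t,x)$ and use it in the rescaled problem, with
corresponding processes $\cE'$ and $D'$. Put
$\xi:=\sup_s(|\cE'_s/\cE_s-1|+|\cE_s/\cE'_s-1|)$. Both $\pi$ and $\chi$ are
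bounded, and $\nu$ has all exponential moments. Hence $L-1$ and $\xi$ are
$O(|t-t'|)$ in every $L^j$, $j<\infty$, uniformly in $u$. Moreover,
\[
  D_T'\leq(1+\kappa)(1+\xi)D_T\leq D_T+w(\kappa+2\xi).
\]
For $y>0$ and $h\geq0$ we have $U(y-h)\geq U(y)-hU(y)/y$. Together with
\eqref{eq:prudent} and H\"older's inequality, this gives
\[
  V(t',x)\geq\E\bigl[L(\cE'_T)^{1-\alpha}U(w-D'_T)\bigr]\geq J(u;t,x)-C(|t-t'|+\kappa).
\]
It remains to take the supremum over $u$.\hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:dpp}.}
Given the observations up to a stopping time, including a first opinion bought at
that time, the future has the law of the model started from the current filter.
Freezing the observed past turns $u$ into a strategy for that model; this is the
conditioning argument of \cite{CTT}. The payoff of this strategy is at most $V$.
This proves \eqref{eq:dpp2}, and in particular $J(u;t,x)\leq\cM^qV(t,x)$ if
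$(\tau_1,q_1)=(t,q)$.

Conversely, for fixed $s$ the function $V(s,\cdot)$ is a supremum of continuous
functions $J(u;s,\cdot)$, hence of countably many of them. Given $\gamma>0$,
taking the first $\gamma$-optimal member of this countable family is a Borel
function of the state. Appending this choice to an immediate purchase proves the
assertions on $\cM^qV$. Appending it to the trading rule $\pi$ proves
\eqref{eq:dpp1} when $\vartheta$ takes finitely many values. The general case
follows by approximating $\vartheta$ from above, using the continuity of $V$ and
\eqref{eq:growth}.\hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:geometry}.}
Write $p=(e^{-\xi},ae^{\xi/5},e^{\xi})/Z$ with $a>0$, $\xi\in\R$ and a
normalizing constant $Z$. Then $c=\log a$ and $r=\sqrt a\,f(\xi,a)$, where
$f:=e^{3\xi/5}/(Zv)$ is smooth up to $a=0$. At $a=0$ we have $v=\cosh^{-2}\xi$ and
$f=\frac12e^{3\xi/5}\cosh\xi$. Thus $f(\cdot,0)$ has a non-degenerate minimum at
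$\xi=-\log2$. There $p=(4/5,0,1/5)$, $v=16/25$ and $\partial_\xi v>0$.

For small $a>0$, the implicit function theorem gives a nearby non-degenerate
minimum of $f(\cdot,a)$. Let $p^*$ be the corresponding belief. If $a$ is small
enough, then $v>3/5$, $b>3$ and $\partial_\xi v>0$ at $p^*$, so $(v,c)$ are
coordinates. At $p^*$ we also have
\[
  \partial_vr=0,\qquad \partial_v^2r>0,\qquad
  \partial_c\log r=\tfrac12+O(a)>0,\qquad \partial_v(vr)=r>0.
\]
All strict inequalities persist on a small square $P$. For $c\geq c^*$ they give
$r(v,c)\geq r(v,c^*)\geq r(p^*)$, with equality throughout only at
$p^*$.\hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:mmse}.}
Let $\varphi$ be the standard normal density and $f_n:=\varphi(\cdot-\zeta m_n)$.
Then
\[
  \bar v_q(p)=\sum_{i<j}(m_i-m_j)^2\int_\R\frac{p_if_i\,p_jf_j}{\sum_np_nf_n}\,\rd z.
\]
Continuity and smoothness follow by dominated convergence. The integral for the
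pair $(i,j)$ is at most $\int\sqrt{f_if_j}=e^{-\zeta^2(m_i-m_j)^2/8}$. The
smallest gap is $d:=m_3-m_2=4/5$. In the integral for this pair, substitute
$z=3\zeta/5+\xi/(\zeta d)$. After division by $\varphi(\zeta d/2)$, the densities
$f_2$ and $f_3$ converge from below to $e^{-\xi/2}$ and $e^{\xi/2}$, and $f_1$
converges to zero. By dominated convergence, the integral is asymptotic to
\[
  \frac{\varphi(\zeta d/2)}{\zeta d}\int_\R\frac{p_2p_3\,\rd\xi}{p_2e^{-\xi/2}+p_3e^{\xi/2}}
  =\sqrt{p_2p_3}\;\frac{\varphi(\zeta d/2)}{\zeta d}\int_\R\frac{\rd\xi}{2\cosh(\xi/2)}
  =:\sqrt{p_2p_3}\;\frac{\eta_q}{d^2}.
\]
The other two pairs contribute $o(\eta_q)$, so
$\bar v_q/\eta_q\to\sqrt{p_2p_3}$ pointwise. As a minimal mean square error,
$\bar v_q$ is concave in $p$. Pointwise convergence of differentiable concave
functions to a differentiable limit on an open convex set implies locally uniform
convergence of the functions and their gradients
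\cite[Theorems~10.8 and~25.7]{Rock}.

Finally, every posterior $p'$ satisfies
$(p_1')^{2/5}(p_3')^{3/5}\leq e^{-c(p')}=e^{-c(p)-12\zeta^2/25}$. Hence
$\min\{p_1',p_3'\}\to0$ uniformly. On the edges $\{p_1=0\}$ and $\{p_3=0\}$ the
variance is at most $(6/5)^2/4=9/25$, which proves the last
claim.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{BF} G.~Bolli and G.~Ferrari.
Continuous differentiability of the value function for infinite-dimensional
finite-horizon optimal stopping and related variational inequalities.
arXiv:2607.03318, 2026.

\bibitem{CG} Y.-S.~A. Chen and X.~Guo.
Impulse control of multidimensional jump diffusions in finite time horizon.
\emph{SIAM J. Control Optim.}, 51, 2013.

\bibitem{CTT} J.~Claisse, D.~Talay, and X.~Tan.
A pseudo-Markov property for controlled diffusion processes.
\emph{SIAM J. Control Optim.}, 54, 2016.

\bibitem{DGW} M.~H.~A. Davis, X.~Guo, and G.~Wu.
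Impulse control of multidimensional jump diffusions.
\emph{SIAM J. Control Optim.}, 48, 2010.

\bibitem{DP} T.~De~Angelis and G.~Peskir.
Global $C^1$ regularity of the value function in optimal stopping problems.
\emph{Ann. Appl. Probab.}, 30, 2020.

\bibitem{FFR} S.~Federico, G.~Ferrari, and M.~Rosestolato.
Partial regularity of semiconvex viscosity supersolutions to fully nonlinear
elliptic HJB equations and applications to stochastic control.
arXiv:2501.15285, 2025.

\bibitem{FGW} R.~Frey, A.~Gabih, and R.~Wunderlich.
Portfolio optimization under partial information with expert opinions.
\emph{Int. J. Theor. Appl. Finance}, 15, 2012.

\bibitem{GW} X.~Guo and G.~Wu.
Smooth fit principle for impulse control of multidimensional diffusion processes.
\emph{SIAM J. Control Optim.}, 48, 2009.

\bibitem{KMZ} C.~Knochenhauer, A.~Merkel, and Y.~Zhang.
Optimal investment with costly expert opinions.
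arXiv:2409.11569, 2024.

\bibitem{Krylov} N.~V. Krylov.
\emph{Controlled Diffusion Processes}. Springer, 1980.

\bibitem{RB} U.~Rieder and N.~B\"auerle.
Portfolio optimization with unobservable Markov-modulated drift process.
\emph{J. Appl. Probab.}, 42, 2005.

\bibitem{Rock} R.~T. Rockafellar.
\emph{Convex Analysis}. Princeton University Press, 1970.

\end{thebibliography}

\end{document}
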